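# Exact In-Context Excess Risk: Bayes Event Forecasting without Kullback–Leibler Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster pretrained on a synthetic prior approximates the Bayes predictor, whose cumulative excess log loss measures the cost of learning an event process in context. The existing guarantee, $(p/\beta)\log N+O(1)$, is one-sided and requires all nearby processes to be close in Kullback–Leibler (KL) divergence. We remove this requirement and prove a matching converse. First, we find the best possible risk bound in terms of pairwise likelihood ratios. It holds for arbitrary dependent data, never exceeds the index of resolvability, and can be logarithmic when that index is infinite. Second, we treat processes that settle into one of finitely many rapidly mixing regimes. At almost every such process, the risk is $O(\log N)$ if and only if the prior has finite upper local dimension in the metric $\sup_n n^{-1/2}\mathrm{TV}(P^n,Q^n)$. Under a doubling condition, the prior mass of balls determines the risk up to $O(1)$. No smoothness, domination, identifiability or filter stability is assumed. As applications, we obtain exact coefficients of $\log N$ for Markov event processes and for hidden exponential queues.

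## 1 Introduction

EventFM (Anonymous, 2026) forecasts marked event sequences after pretraining on a simulator, EventSS, which draws a random *world* for each sequence. Its main theorem concerns the cumulative excess log loss $C_N$ of the Bayes predictor relative to an oracle that knows the world $W^\star=(S^\star,\vartheta^\star)$. Suppose that, near $\vartheta^\star\in\mathbb R^p$, the prior density is bounded below and

$$D\big(P^N_{W^\star}\,\|\,P^N_{(S^\star,\vartheta)}\big)\le LN\|\vartheta-\vartheta^\star\|^\beta. \tag{1}$$

Theorem 1 of that paper then gives $C_N\le\log(1/\Pi(S^\star))+(p/\beta)\log N+O(1)$, where $\Pi$ is the prior.

Three questions remain. First, condition (1) excludes mechanisms that the simulator uses: uniform delays and hard gates can make its left side infinite. Second, all parameters are charged at the same rate, although some are smooth, some are support boundaries, and some matter only during a transient. Third, there is no lower bound, so the actual cost of a world is unknown.

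We address these questions with two general results and their application.

**(1) An optimal pairwise bound.** Theorem 1 is the smallest bound that can be derived from the prior and the laws of the pairwise likelihood ratios. It contains the EventFM bound. It also allows total variation to replace KL divergence in (1), with a separate rate for each parameter and an exponential tail bound (Theorem 2).

**(2) The exact risk.** For worlds that settle into rapidly mixing regimes, Theorem 3 gives a necessary and sufficient condition for logarithmic risk at almost every world. Under a doubling condition it gives

$$C_N(W)=\sum_j w_j\log\frac1{\mu\big(B(Q_{W,j},N^{-1/2})\big)}+O(1).$$

Here $Q_{W,j}$ is the long-run regime reached with probability $w_j$, and $\mu$ is the prior law of regimes. Corollaries 1 and 2 evaluate this formula for two classes of EventSS worlds.

## 2 Background and Related Work

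**Upper bounds for Bayes mixtures.** The standard general bound is the index of resolvability (Barron, 1999), on which the EventFM theorem rests. Clarke & Barron (1990) obtain the full expansion for regular i.i.d. families, and Atteson (1999) does so for Markov chains. Lattimore & Hutter (2014) extend the upper bound to dependent sources whose KL divergence is twice differentiable. Le Cam (1973) and Birgé (2015) use Hellinger balls of radius $N^{-1/2}$ in place of KL neighborhoods, but they bound posterior concentration and not expected log loss. Theorem 1 applies the principle that comonotone sums are largest in convex order (Meilijson & Nádas, 1979) to likelihood ratios.

**Exact coefficients.** Rissanen (1984) proves almost-everywhere lower bounds for families with $\sqrt N$-consistent estimators, and we adapt his packing argument. The closest predecessor of Theorem 3 is Haussler & Opper (1997). For dominated i.i.d. families, under further conditions, they identify the coefficient of $\log N$ with half a Hellinger dimension. Ghosal & Samanta (1997) treat nonregular i.i.d. families, and Watanabe (2009) treats singular analytic ones. Han et al. (2024) find minimax rates for hidden Markov models up to constant factors. Theorem 3 concerns individual worlds, has bounded error at all sample sizes, and allows hidden states, transients and non-ergodicity.

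**Tools.** Our tests over shells follow Le Cam and Birgé. The moment bound in Lemma 2 uses the splitting method of Doukhan & Louhichi (1999). The integrability step in Lemma 3 goes back to Barron (1985). Daskalakis et al. (2018) also measure the distance between chains by how quickly their trajectories separate.

## 3 Problem Statement

A world $W=(S,\vartheta)\sim\Pi$ has a discrete structure $S$ and parameters $\vartheta\in\Theta_S\subseteq\mathbb R^{p(S)}$. It generates events $(\tau_i,\kappa_i)_{i\ge1}$ with marks in $\{1,\dots,K\}$. The forecaster sees $X_N$, the first $N$ events modulo time shift, time rescaling and relabeling of marks.

Let $P_W^N$ be the law of $X_N$, and let $M^N=\int P_W^N\,\Pi(dW)$. As in the EventFM analysis, the true world has distinct timestamps almost surely. Other worlds in the prior need not.

**Definition 1 (In-context excess risk).** *$C_N(W)$ is the sum, over $2\le n<N$, of the expected KL divergence from the law of $X_{n+1}$ given $X_n$ under $P_W$ to the same law under $M$.*

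Write $D_N(W)=D(P_W^N\|M^N)$. The chain rule gives

$$C_N(W)=D_N(W)-D_2(W), \tag{2}$$

with the convention that $C_N=\infty$ when $D_N=\infty$ (Anonymous, 2026, Lemma 2).

All spaces are standard Borel and all families of laws are measurable, so densities can be chosen jointly measurable. The letter $c$ denotes positive constants that may change from line to line. We repeatedly use the entropy inequality and its consequence for events:

$$\mathbb E_Pg\le D(P\|Q)+\log\mathbb E_Qe^g, \tag{3}$$

$$P(E)\log\frac1{Q(E)}\le D(P\|Q)+\log2. \tag{4}$$

## 4 In-Context Excess Risk at Every World

### 4.1 The optimal pairwise bound

In this subsection, $(P_W)$ is any family of laws, $M=\int P_W\,\Pi(dW)$, and $P$ is any law on the same space. Let $Z_W$ be the density, with respect to $P$, of the absolutely continuous part of $P_W$. Let $\ell_W$ be the quantile function of $Z_W$ under $P$. Define

$$h(u)=\int\ell_W(u)\,\Pi(dW),\qquad J=\int_0^1\log\frac1{h(u)}\,du,\qquad F(t)=\Pi\{W:\mathrm{TV}(P,P_W)\le t\}.$$

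**Lemma 1 (Comparison).** *Let $Z\ge0$ be an integrable random variable, and let $g\ge0$ be integrable on $(0,1)$. Suppose $\mathbb E[Z;E]\ge\int_0^{P(E)}g$ for every event $E$. Then $\mathbb E\varphi(Z)\le\int_0^1\varphi(g)$ for $\varphi(x)=-\log x$ and for $\varphi(x)=x^{-s}$, $s>0$.*

*Proof.* Take $E=\{Z<y\}$ and $u=P(E)$. Then

$$\mathbb E(y-Z)_+=yu-\mathbb E[Z;E]\le\int_0^u(y-g)\le\int_0^1(y-g)_+.$$

For $b>0$, Taylor's formula gives

$$\varphi(x\wedge b)=\varphi(b)+|\varphi'(b)|(b-x)_++\int_0^b(y-x)_+\varphi''(y)\,dy.$$

Hence $\mathbb E\varphi(Z)\le\mathbb E\varphi(Z\wedge b)\le\int\varphi(g\wedge b)$. If $\int\varphi(g)$ is finite, the right side decreases to it as $b\to\infty$. □

**Theorem 1 (Optimal pairwise bound).**

*(a) $D(P\|M)\le J$.*

*(b) $J$ is bounded by the total-variation profile and by the index of resolvability:*

$$J\le\int_0^1\log\frac1{F(t)}\,dt,\qquad J\le\inf_\nu\Big\{D(\nu\|\Pi)+\int D(P\|P_W)\,\nu(dW)\Big\}.$$

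*(c) For $s>0$, $\mathbb E_P(dP/dM)^s\le\int_0^1F(t)^{-s}dt$.*

*(d) For every prior and every choice of the laws of the $Z_W$, some family with these laws attains equality in (a). For every choice of the distances $\mathrm{TV}(P,P_W)$, some family has $D(P\|M)=\int_0^1\log(1/F)$.*

*Proof.* Let $Z$ be the density, with respect to $P$, of the absolutely continuous part of $M$. Then $D(P\|M)=-\mathbb E_P\log Z$.

Let $P(E)=u$, and remove from $E$ a $P$-null set carrying the singular part of $M$. Among events of probability $u$, the integral of $Z_W$ is at least the integral of its lowest quantiles. Therefore

$$\mathbb E_P[Z;E]=M(E)\ge\int\mathbb E_P[Z_W;E]\,\Pi(dW)\ge\int_0^uh.$$

Lemma 1 gives (a).

Next, $\int_0^u(1-\ell_W)\le\mathbb E_P(1-Z_W)_+=\mathrm{TV}(P,P_W)$, so

$$\int_0^uh\ge\int\big(u-\mathrm{TV}(P,P_W)\big)_+\Pi(dW)=\int_0^uF. \tag{5}$$

Lemma 1 applied to $Z$ gives (c). Since $h$ is nondecreasing, the lemma also applies to $h$, viewed as a random variable on $(0,1)$. This gives the first bound in (b).

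For the second bound, take $\nu$ for which the right side is finite. By (3),

$$\int\log\ell_W(u)\,\nu(dW)\le D(\nu\|\Pi)+\log h(u).$$

Integrate over $u$ and use $-\int_0^1\log\ell_W=D(P\|P_W)$.

For (d), let $P$ be uniform on $(0,1)$. Give $P_W$ the density $\ell_W$ there, and put its remaining mass at one extra point. The likelihood ratios have the prescribed laws and $Z=h$. Choosing $\ell_W(u)=\mathbf 1\{u\ge t_W\}$ gives $\mathrm{TV}(P,P_W)=t_W$ and $h=F$. □

Taking $\nu$ to be the prior conditioned on a set of parameters recovers Theorem 1 of the EventFM paper, constants included. Since $P$ is arbitrary, it also recovers that paper's misspecified oracle inequality.

### 4.2 Rates

**Assumption 1 (Total-variation growth at $W^\star$).** *Let $p=p(S^\star)\ge1$. There are $a_1,\dots,a_p\ge0$ and $\gamma,L,r_0,\pi_{\min}>0$ such that the following hold whenever $\|\vartheta-\vartheta^\star\|_\infty\le r_0$.*

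*(a) For all $N\ge3$, $\mathrm{TV}\big(P^N_{W^\star},P^N_{(S^\star,\vartheta)}\big)\le L\max_i\big(N^{a_i}|\vartheta_i-\vartheta_i^\star|\big)^\gamma$.*

*(b) The prior density at $\vartheta$, given $S^\star$, is at least $\pi_{\min}$.*

By Pinsker's inequality, condition (1) implies (a) with $a_i=1/\beta$ and $\gamma=\beta/2$.

**Theorem 2 (Excess risk without KL growth).** *Under Assumption 1, let $r_1=\min(r_0,L^{-1/\gamma})$ and*

$$b_N=\underbrace{\log\frac1{\Pi(S^\star)}}_{\text{structure}}+\underbrace{\Big(\sum_ia_i\Big)\log N}_{\text{parameters}}+\log\frac1{\pi_{\min}(2r_1)^p}.$$

*Then $C_N(W^\star)\le b_N+p/\gamma$ for all $N\ge3$. Moreover, with $P_{W^\star}$-probability at least $1-\delta$,*

$$\max_{2\le n\le N}\log\frac{dP^n_{W^\star}}{dM^n}(X_n)\le b_N+\frac p\gamma\log\frac e\delta.$$

*Proof.* Put $v=p/\gamma$. On the box around $\vartheta^\star$ with half-sides $r_1t^{1/\gamma}N^{-a_i}$, the total variation is at most $t$. Hence $F(t)\ge e^{-b_N}t^v$. The first claim follows from Theorem 1 and (2).

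Let $E$ be the event that the maximum exceeds $b_N+x$, and let $u$ be its probability. Splitting $E$ by the first crossing time gives $M^N(E)\le ue^{-b_N-x}$. The proof of Theorem 1 gives

$$M^N(E)\ge\int_0^uF\ge \frac{e^{-b_N}u^{1+v}}{1+v}.$$

Thus $u^v\le(1+v)e^{-x}\le e^{v-x}$. Take $x=v\log(e/\delta)$. □

Total variation obeys the triangle inequality, so different mechanisms can be checked separately.

**Proposition 1 (Hard and smooth parameters).** *Suppose the first $N$ events are a function, not depending on $\vartheta$, of the first $cN$ random choices of the simulator. Let $\Gamma_{\vartheta,i}$ be the law of choice $i$ given the earlier choices. Write $\vartheta=(\vartheta_h,\vartheta_s)$ and $\vartheta'=(\vartheta_h,\vartheta_s^\star)$. Suppose that near $\vartheta^\star$, for all $i$,*

$$\mathbb E_{W^\star}\mathrm{TV}(\Gamma_{\vartheta^\star,i},\Gamma_{\vartheta',i})\le c\|\vartheta_h-\vartheta_h^\star\|,\qquad D(\Gamma_{\vartheta',i}\|\Gamma_{\vartheta,i})\le c\|\vartheta_s-\vartheta_s^\star\|^2,$$

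*where the second bound holds for all values of the earlier choices. Then Assumption 1(a) holds with $\gamma=1$ and $\sum_ia_i=\dim\vartheta_h+\frac12\dim\vartheta_s$.*

*Proof.* Couple the choices under $\vartheta^\star$ and $\vartheta'$ maximally until they first differ. They differ with probability at most $cN\|\vartheta_h-\vartheta_h^\star\|$. The chain rule and Pinsker's inequality bound the total variation between $\vartheta'$ and $\vartheta$ by $c\sqrt N\|\vartheta_s-\vartheta_s^\star\|$. Add the two bounds. □

The first condition covers uniform delays with Lipschitz endpoints and width bounded below. It also covers a hard gate whose margin is uniformly Lipschitz in $\vartheta$ and has, under $W^\star$, a uniformly bounded density near zero.

**Example 1 (Infinite resolvability).** Let two marks alternate, with delays uniform on $[1,2]$ and $[\vartheta,2\vartheta]$, and let $\vartheta$ be uniform on $(1,2)$. The ratio of the second kind of delay to the first is visible in $X_3$ and has support $[\vartheta/2,2\vartheta]$. No two of these intervals are nested. Every pairwise KL divergence is therefore infinite, and so is the index of resolvability. Theorem 2 gives $C_N\le\log N+O(1)$.

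## 5 Exact Excess Risk at Almost Every World

### 5.1 Normalized observations and steady regimes

We first recode $X_N$ as the beginning of one infinite sequence. Apply a uniformly random permutation to the marks, let $\xi_i=\log(\tau_i-\tau_{i-1})$, and set

$$Y_1=(\kappa_1,0),\qquad Y_2=(\kappa_2,0),\qquad Y_i=(\kappa_i,\xi_i-\xi_{i-1})\quad(i\ge3).$$

If a tie occurs, $Y_i$ equals a fixed extra symbol from then on.

On histories without ties, $X_N$ is a function of $(Y_1,\dots,Y_N)$. Conversely, $(Y_1,\dots,Y_N)$ arises from $X_N$ by a random labeling that does not depend on the world. Thus $D_N(W)$ is unchanged. From now on, $P_W$ and $M$ are laws of $Y$, and a superscript $N$ denotes restriction to the first $N$ coordinates.

**Definition 2 (Separation metric).** *For laws of infinite sequences, let*

$$\rho(P,Q)=\sup_{n\ge1}\frac{\mathrm{TV}(P^n,Q^n)}{\sqrt n}\le1,$$

*and let $B(Q,r)$ be the closed $\rho$-ball. A probability measure $\mu$ on laws is* $\Lambda$-doubling at $Q$ *if $\mu(B(Q,2r))\le\Lambda\,\mu(B(Q,r))$ for all $r>0$. It is* doubling at $Q$ *if this holds for some $\Lambda$.*

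The mixing coefficient $\alpha_Q(g)$ is the supremum of $|Q(A\cap A')-Q(A)Q(A')|$ over all $m$, all $A\in\sigma(Y_1,\dots,Y_m)$ and all $A'\in\sigma(Y_{m+g},Y_{m+g+1},\dots)$.

Fix a law $U$ on finite strings whose length $T$ has finite mean. Write $U\circ Q$ for the law of a $U$-string followed by an independent $Q$-sequence.

**Definition 3 (Settling).** *A law $Q$ is* steady *if it is invariant under some power of the shift and $\alpha_Q(g)=O(g^{-q})$ for every $q$. A law $P$* settles into *$Q$ if $D(P\|U\circ Q)<\infty$.*

For integers $k,q\ge1$, let $\mathcal G(k,q)$ consist of the laws that are invariant under a shift by $k!$ and satisfy $\sum_{g\ge1}(g+1)^{2q}\alpha_Q(g)\le k$. For each $q$, every steady law belongs to $\mathcal G(k,q)$ for some $k$.

### 5.2 Bounds

**Lemma 2 (Tests).** *There is $c=c(k,q)$ with the following property. Let $P,Q\in\mathcal G(k,q)$ satisfy $\rho(P,Q)\ge r>0$, and let $n\ge1$. Then some $E\in\sigma(Y_1,\dots,Y_n)$ satisfies*

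$$P(E^c)\le c\,(nr^2)^{-q},\qquad Q'(E)\le c\,(nr^2)^{-q}\quad\text{for all }Q'\in\mathcal G(k,q)\cap B(Q,r/8).$$

*Proof.* Choose $l$ and an event $A$ on $l$ coordinates with $\delta:=P(A)-Q(A)>r\sqrt l/2$. Each $Q'$ in the statement has $Q'(A)\le P(A)-3\delta/4$.

Let $m=\lfloor n/(k!\,l)\rfloor$. If $m=0$, then $nr^2<4\,k!$ and the claim is trivial. Otherwise $m\delta^2\ge nr^2/(8\,k!)$. In that case, let $I_t$, for $0\le t<m$, indicate that $A$ occurs in the sequence shifted by $t\,k!\,l$. Define

$$E=\Big\{\frac1m\sum_tI_t\ge P(A)-\frac\delta4\Big\}.$$

Under any law in $\mathcal G(k,q)$, every $I_t$ has mean equal to the probability of $A$. Let $\zeta_t=I_t-\mathbb EI_t$. By Markov's inequality it suffices to show that $\mathbb E(\sum_t\zeta_t)^{2q}\le cm^q$.

Let $A_s=\sum_{t_1\le\dots\le t_s}|\mathbb E\,\zeta_{t_1}\cdots\zeta_{t_s}|$, so that $A_1=0$. Split each tuple at its first largest gap $g$. At most $ms(g+1)^{s-2}$ tuples have largest gap $g\ge1$. For each of them, the two resulting products are bounded by one and depend on coordinates at least $g$ apart, so their covariance is at most $4\alpha(g)$ in absolute value. There are $m$ tuples with $g=0$. Hence, for $2\le s\le2q$,

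$$A_s\le\sum_{u=1}^{s-1}A_uA_{s-u}+(1+4sk)\,m.$$

Induction gives $A_s\le cm^{s/2}$. Finally, $\mathbb E(\sum_t\zeta_t)^{2q}\le(2q)!\,A_{2q}$. □

The next lemma lets us replace the Bayes mixture by more convenient laws.

**Lemma 3 (Change of reference).** *Let $(P_a)$ be laws on a filtered space, with superscripts denoting restrictions. Let $P_\nu=\int P_a\,\nu(da)$, and suppose $D(P_\nu\|R)<\infty$. Then for $\nu$-almost every $a$,*

$$D(P_a^N\|R^N)=D(P_a^N\|P_\nu^N)+O(1).$$

*Proof.* Let $I_N=\log(dP_\nu^N/dR^N)$. The maximal inequality for nonnegative supermartingales gives

$$P_\nu\big(\inf_NI_N<-t\big)\le e^{-t},\qquad R\big(\sup_NI_N>t\big)\le e^{-t}.$$

The second bound gives $\mathbb E_R\exp(\frac12\sup_NI_N^+)\le2$. By (3) and the first bound, $\sup_N|I_N|$ is $P_\nu$-integrable. It is therefore $P_a$-integrable for almost every $a$.

For such $a$, the law $P_a^N$ is carried by $\{|I_N|<\infty\}$, where $P_\nu^N$ and $R^N$ are equivalent. The two divergences are then both infinite or differ by $\mathbb E_{P_a}I_N$, which is bounded in $N$. □

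**Proposition 2 (One regime).** *Let $\nu$ be a probability measure with $\int P_a\,\nu(da)\le c_0M$ for some $c_0<\infty$. Suppose each $P_a$ settles into a steady law $Q_a$. Let $\mu$ be the law of $Q_a$ under $\nu$, and set*

$$D_N(a)=D(P_a^N\|M^N),\qquad\psi_a(x)=-\log\mu\big(B(Q_a,x^{-1/2})\big)\quad(x\ge1).$$

*Then the following hold for $\nu$-almost every $a$.*

*(i) $\liminf_N D_N(a)/\log N\ge\liminf_N\psi_a(N)/\log N$, and likewise for the upper limits.*

*(ii) If $\psi_a(N)=O(\log N)$, then $D_N(a)\le\psi_a(N^{1+\eta})+O(1)$ for every $\eta>0$.*

*(iii) If $\mu$ is doubling at $Q_a$, then $D_N(a)=\psi_a(N)+O(1)$.*

*Proof.* The argument has four steps.

**Step 1: Revealing the transient.** We work with pairs $(T,Y)$ and the filtration $\sigma(T,Y_1,\dots,Y_N)$. Write $Y^+=(Y_{T+1},Y_{T+2},\dots)$. Let $R_Q$ be the law of $(T,Y)$ in the construction of $U\circ Q$. Under $R_Q$, the sequence $Y^+$ has law $Q$ and is independent of the initial string.

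Let $\chi_a=D(P_a\|U\circ Q_a)$, and define

$$\tilde P_a=\frac{dP_a}{d(U\circ Q_a)}(Y)\cdot R_{Q_a}.$$

Its $Y$-marginal is $P_a$, and $D(\tilde P_a\|R_{Q_a})=\chi_a$. By (3),

$$\mathbb E_{\tilde P_a}\log(1+T)\le\chi_a+\log(1+\mathbb E_UT). \tag{6}$$

Let $\tilde M=\omega\otimes M$, where $\omega(t)=1/((t+1)(t+2))$ for $t\ge0$. Put $\tilde D_N(a)=D(\tilde P_a^N\|\tilde M^N)$. By the chain rule and (6),

$$0\le\tilde D_N(a)-D_N(a)\le\mathbb E_{\tilde P_a}\log\frac1{\omega(T)}<\infty,$$

unless both divergences are infinite.

Let $G$ be a set of positive $\nu$-measure on which $\chi_a$ is bounded. Let $\tilde P_G$ and $Q_G$ be the averages of $\tilde P_a$ and $Q_a$ under $\nu(\cdot\mid G)$, and let $Q_\nu=\int Q_a\,\nu(da)$. The law $\tilde P_G$ has finite divergence to each of three laws:

- to $R_{Q_G}$, by convexity;
- to $R_{Q_\nu}$, because $Q_G\le Q_\nu/\nu(G)$;
- to $\tilde M$, by (6) and because its $Y$-marginal is at most $c_0M/\nu(G)$.

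Three applications of Lemma 3 give, for almost every $a\in G$,

$$D_N(a)=D(\tilde P_a^N\|R_{Q_\nu}^N)+O(1)=D(\tilde P_a^N\|R_{Q_G}^N)+O(1). \tag{7}$$

The sets $\{\chi_a\le k\}$ exhaust the index space, so the first equality holds for almost every $a$.

**Step 2: Upper bounds.** Suppose the hypothesis of (ii) or (iii) holds. For $n\le N$ we have $\mathrm{TV}(Q_a^n,Q^n)\le\sqrt N\rho(Q_a,Q)$. Theorem 1 shows that $Q_a^n\ll Q_\nu^n$, and that $i_n=\log(dQ_a^n/dQ_\nu^n)$, with $i_0=0$, satisfies

$$\mathbb E_{Q_a}e^{si_n}\le\int_0^1e^{s\psi_a(N/t^2)}dt\qquad(0\le n\le N).$$

We claim that for some $s>0$ the integral is at most $ce^{sb}$, uniformly in $N$. Here $b=\psi_a(N^{1+\eta})$ in case (ii), and $b=\psi_a(N)$ in case (iii).

In case (ii), $\psi_a(x)\le A\log(2x)$ for some $A$. The range $t\ge N^{-\eta/2}$ contributes at most $e^{sb}$. The remaining range contributes at most $\int_0^{N^{-\eta/2}}(2N/t^2)^{sA}dt$, which is bounded in $N$ when $s$ is small.

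In case (iii), $\Lambda$-doubling gives

$$\psi_a(xy)\le\psi_a(x)+(1+\log_4y)\log\Lambda\qquad(x,y\ge1), \tag{8}$$

and any $s$ with $s\log_2\Lambda<1$ will do.

The density of $R_{Q_a}^N$ with respect to $R_{Q_\nu}^N$ is $\exp i_{(N-T)_+}(Y^+)$. Hence (3) gives

$$D(\tilde P_a^N\|R_{Q_\nu}^N)\le\chi_a+\mathbb E_{\tilde P_a}i_{(N-T)_+}(Y^+)\le\chi_a+b+\frac{\chi_a+\log c}s.$$

With (7), this proves (ii) and the upper bound in (iii).

**Step 3: The lower bound in (i).** Fix rationals $s,\delta>0$ and $\eta\in(0,1)$, and fix integers $k$ and $q>(s+\delta)/\eta$. For $N$ a power of two, let $\mathcal B_N$ be the set of $a$ such that

$$Q_a\in\mathcal G(k,q),\quad\chi_a\le k,\quad\tilde D_N(a)\le s\log N,\quad\psi_a(N^{1-\eta})\ge(s+\delta)\log N.$$

Put $r=N^{-(1-\eta)/2}$ and $m=\lceil N^{s+\delta/2}\rceil$. Suppose $\mathcal B_N$ contains $a_1,\dots,a_m$ whose steady laws are more than $r$ apart.

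For each unordered pair, take one test from Lemma 2 with $n=N/2$. Let $E_i$ be the event that $a_i$ wins all its tests. These events are disjoint, and $Q_{a_i}(E_i^c)\le cmN^{-q\eta}\to0$.

The events $\tilde E_i=\{T\le N/2,\ Y^+\in E_i\}$ are also disjoint, and they are determined by $(T,Y_1,\dots,Y_N)$. Uniformly in the choice of the $a_i$, we have $R_{Q_{a_i}}(\tilde E_i^c)\to0$. By (4), $\tilde P_{a_i}(\tilde E_i^c)\to0$ uniformly as well.

Some $i$ has $\tilde M(\tilde E_i)\le1/m$. For this $i$, (4) gives

$$\tilde D_N(a_i)\ge(1-o(1))(s+\delta/2)\log N-\log2,$$

which contradicts $a_i\in\mathcal B_N$ for large $N$.

Thus the steady laws indexed by $\mathcal B_N$ are covered by fewer than $m$ balls of radius $r$ centered among them. Each such ball has $\mu$-mass at most $N^{-s-\delta}$. It follows that $\nu(\mathcal B_N)\le N^{-\delta/2}$.

By the Borel–Cantelli lemma, almost every $a$ has the following property. For all rational $s,\delta,\eta$ and all large powers of two $N$,

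$$\psi_a(N^{1-\eta})\ge(s+\delta)\log N\quad\Longrightarrow\quad\tilde D_N(a)>s\log N.$$

Both $\psi_a$ and $\tilde D_N(a)$ are nondecreasing. Letting $\delta,\eta\to0$ proves (i).

**Step 4: The lower bound in (iii).** Fix integers $\Lambda\ge2$, $k$ and $q$ with $4^q>\Lambda$. Let $G$ be the set of $a$ such that $Q_a\in\mathcal G(k,q)$, $\chi_a\le k$, and $\mu$ is $\Lambda$-doubling at $Q_a$. Countably many such sets cover the indices in (iii). We may therefore assume $\nu(G)>0$ and fix $a\in G$ satisfying (7).

Fix $n\ge1$. For $j\ge0$, let $r_j=2^j/\sqrt n$, and define the shell

$$\mathcal S_j=\{Q_{a'}:a'\in G,\ r_j<\rho(Q_a,Q_{a'})\le2r_j\}.$$

Consider points of $\mathcal S_j$ that are more than $r_j/8$ apart. The balls of radius $r_j/16$ around them are disjoint and lie in $B(Q_a,3r_j)$. After seven doublings, each of these balls contains $B(Q_a,3r_j)$, which has positive mass. There are thus at most $\Lambda^7$ such points. Hence $\mathcal S_j$ is covered by $\Lambda^7$ balls of radius $r_j/8$ centered in $\mathcal S_j$.

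Intersecting the corresponding events from Lemma 2 gives an event $E_j$ on $n$ coordinates with

$$Q_a(E_j^c)\le c\,4^{-jq},\qquad Q(E_j)\le c\,4^{-jq}\quad(Q\in\mathcal S_j).$$

For an empty shell, let $E_j$ be the whole space. Let $V_n$ be the least $v\ge0$ such that $E_j$ occurs for all $j\ge v$. Then $Q_a(V_n>v)\le c\,4^{-vq}$, so $\mathbb E_{Q_a}2^{V_n}\le c$. Moreover,

$$\nu(G)\,Q_G(V_n=v)\le\mu(B(Q_a,r_v))+c\sum_{j\ge v}4^{-jq}\mu(B(Q_a,r_{j+1}))\le c\,\Lambda^ve^{-\psi_a(n)}.$$

Consequently $g_n=\psi_a(n)-V_n\log(2\Lambda)$ satisfies $\mathbb E_{Q_G}e^{g_n}\le c$. None of these constants depends on $n$.

Set $g_0=V_0=0$, and note that $\psi_a(1)=0$. Applying (3) to $g_{(N-T)_+}(Y^+)$ gives

$$D(\tilde P_a^N\|R_{Q_G}^N)\ge\mathbb E_{\tilde P_a}\psi_a\big((N-T)\vee1\big)-\log(2\Lambda)\,\mathbb E_{\tilde P_a}V_{(N-T)_+}(Y^+)-c.$$

By (3) with reference $R_{Q_a}$, the second expectation is at most $(\chi_a+c)/\log2$. Since $N\le(1+T)((N-T)\vee1)$, inequalities (8) and (6) show that the first expectation is at least $\psi_a(N)-c$. Equation (7) completes the proof. □

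### 5.3 The exact risk

**Assumption 2 (Finitely many regimes).** *$\mathcal W$ is a set of worlds without ties, and $\Pi(\mathcal W)>0$. For $W\in\mathcal W$ there is a finite decomposition $P_W=\sum_jw_j(W)P_{W,j}$ with positive weights, in which each $P_{W,j}$ settles into a steady law $Q_{W,j}$. These objects depend measurably on $W$.*

Nothing is assumed about worlds outside $\mathcal W$, and no constant has to be uniform over $\mathcal W$. Let $\mu$ be the law of $Q_{W,j}$ when $W\sim\Pi(\cdot\mid\mathcal W)$ and $j\sim w(W)$. Put

$$\psi_{W,j}(N)=-\log\mu\big(B(Q_{W,j},N^{-1/2})\big).$$

**Theorem 3 (Exact in-context excess risk).** *Under Assumption 2, the following hold for $\Pi$-almost every $W\in\mathcal W$.*

*(a) $C_N(W)=O(\log N)$ if and only if $\psi_{W,j}(N)=O(\log N)$ for every $j$.*

*(b) If each local dimension $d_j=\lim_{r\to0}\log\mu(B(Q_{W,j},r))/\log r$ exists and is finite, then*

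$$\frac{C_N(W)}{\log N}\longrightarrow\frac12\sum_jw_j(W)\,d_j.$$

*(c) If $\mu$ is doubling at each $Q_{W,j}$, then*

$$C_N(W)=\sum_jw_j(W)\,\psi_{W,j}(N)+O(1).$$

*Proof.* Apply Proposition 2 with $a=(W,j)$ and $c_0=1/\Pi(\mathcal W)$. We have

$$\sum_jw_jD(P_{W,j}^N\|M^N)=D_N(W)+\sum_jw_jD(P_{W,j}^N\|P_W^N). \tag{9}$$

The last sum lies between $0$ and $\sum_jw_j\log(1/w_j)$. By (2), parts (a) and (b) follow from (i) and (ii), with $\eta\to0$ for (b). Part (c) follows from (iii). □

## 6 Transfer to EventSS Worlds

### 6.1 Worlds with finitely many hidden states

Call a world *finite-state* if there is a finite Markov chain $(\sigma_n)_{n\ge1}$ with two properties.

- The mark $\kappa_n$ is a function of $\sigma_n$.
- Given the chain, the log gaps $\xi_n$ are independent, with bounded densities $f_{\sigma_{n-1},\sigma_n}$ of finite first absolute moment.

The chain may be periodic or reducible. Let $w_{\mathcal C}$ be the probability that it is absorbed in the recurrent class $\mathcal C$.

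In this section $U$ gives length $t\ge2$ probability $2^{1-t}$. Its marks are independent and uniform. Its real coordinates are $0,0$, followed by independent standard Laplace variables.

**Lemma 4 (Finite-state worlds settle).** *Finite-state worlds satisfy Assumption 2. There is one regime, of weight $w_{\mathcal C}/K!$, for each reachable recurrent class $\mathcal C$ and each permutation of the marks.*

*Proof.* Condition on the permutation and on absorption in $\mathcal C$, and fix $s\in\mathcal C$. Let $\pi_0$ be the stationary law on $\mathcal C$ conditioned on the cyclic class of $s$. Start a copy of the process from $\bar\sigma_{-1}\sim\pi_0$, and let $Q$ be the law of $(\bar\kappa_i,\bar\xi_i-\bar\xi_{i-1})_{i\ge1}$. This law is invariant under a shift by the period and mixes geometrically, so it is steady.

In the original process, let $T-1$ be the time of the first visit to $s$. Then $\mathbb ET<\infty$. By the strong Markov property, the law of $Y^+$ is at most $Q/\pi_0(s)$.

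Now condition on the whole chain and on $(\xi_i)_{i\ge T}$, which together determine $T$ and $Y^+$. The $T-2$ free real coordinates of $(Y_1,\dots,Y_T)$ are an affine image of $(\xi_2,\dots,\xi_{T-1})$ with unit Jacobian. Their conditional density is therefore at most $c^T$. The conditional divergence of the string from $U$ is then at most

$$cT+\mathbb E\Big[\sum_{i=3}^T|\xi_i-\xi_{i-1}|\ \Big|\ (\sigma_n),(\xi_i)_{i\ge T}\Big],$$

which has finite mean. By convexity, conditioning only on $Y^+$ does not increase the mean divergence. The chain rule shows that the pair (string, $Y^+$) has finite divergence from $U\otimes Q$. Concatenation cannot increase it. □

**Lemma 5 (Charts).** *Fix a finite-state structure whose parameters have a prior density, and fix a regime $j$ with steady laws $Q_\vartheta$. Let $\Phi:O\to\mathbb R^d$ be a smooth submersion on an open set of parameters. Suppose that on $O$, for some $a_i\in\{\frac12,1\}$,*

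$$\rho(Q_\vartheta,Q_{\vartheta'})\asymp\max_i|\Phi_i(\vartheta)-\Phi_i(\vartheta')|^{1/(2a_i)}. \tag{10}$$

*Then $D(P_{\vartheta,j}^N\|M^N)=(\sum_ia_i)\log N+O(1)$ for prior-almost every $\vartheta\in O$ with $w_j(\vartheta)>0$.*

*Proof.* Apply Proposition 2 with $\nu$ proportional to $w_j\mathbf 1_O\Pi$. The image of $\nu$ under $\Phi$ has a Lebesgue density. The right side of (10) defines a metric on $\mathbb R^d$ for which Lebesgue measure is doubling, so the differentiation theorem holds for its balls. Hence $\mu(B(Q_\vartheta,r))\asymp r^{2\sum_ia_i}$ as $r\to0$, for $\nu$-almost every $\vartheta$. Part (iii) applies. □

### 6.2 Markov worlds

In a Markov world with one seed, each mark selects its successor from a transition matrix supported on a fixed graph. Each mark has its own delay parameters within a common family. Uniform delays have supports bounded away from zero.

**Corollary 1 (Markov worlds).** *Suppose that, given the structure, the free transition probabilities and the delay parameters have a joint density. Let the recurrent class $\mathcal C$ have $k_{\mathcal C}$ marks and $e_{\mathcal C}$ edges. Then for almost every such world,*

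$$C_N=\Big(\sum_{\mathcal C}w_{\mathcal C}\lambda_{\mathcal C}\Big)\log N+O(1),$$

*where*

$$\lambda_{\mathcal C}=\frac{e_{\mathcal C}-k_{\mathcal C}}2+\begin{cases}(k_{\mathcal C}-1)/2&\text{exponential or Rayleigh delays,}\\(2k_{\mathcal C}-1)/2&\text{log-normal, gamma, Weibull or inverse Gaussian delays,}\\2k_{\mathcal C}-1&\text{uniform delays.}\end{cases}$$

*Proof.* Fix a regime with class $\mathcal C$. Its steady law depends only on the transitions within $\mathcal C$ and on the delay laws in $\mathcal C$ modulo a common scale. Let $\Phi$ list the following coordinates.

- The $e_{\mathcal C}-k_{\mathcal C}$ free transition probabilities, with $a_i=\frac12$.
- For non-uniform delays, the $k_{\mathcal C}-1$ differences between each mean log delay and that of a reference mark, with $a_i=\frac12$.
- For the four smooth families with a shape parameter, the $k_{\mathcal C}$ variances of the log delays, with $a_i=\frac12$.
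- For uniform delays, the $2k_{\mathcal C}-1$ differences between each log endpoint and a reference log endpoint, with $a_i=1$.

In each of the four families, the variance of the log delay is a nonconstant analytic function of the shape. Outside a closed null set, $\Phi$ is therefore a submersion that locally determines $Q_\vartheta$. We verify (10) on a small neighborhood.

For the upper bound, fix the common scale and split $\Phi=(\Phi_s,\Phi_h)$ according to the value of $a_i$. The proof of Proposition 1, applied to the marks and raw gaps, gives

$$\mathrm{TV}(Q_\vartheta^n,Q_{\vartheta'}^n)\le c\sqrt n\,\|\Phi_s-\Phi_s'\|+\min\big(1,cn\|\Phi_h-\Phi_h'\|\big).$$

Now use $\min(1,x)\le\sqrt x$.

For the lower bound, note that $Y$ determines the log gaps up to one additive constant. Each $\Phi_i$ thus has an estimator based on $Y_1,\dots,Y_n$: a transition frequency, a difference of sample means, a sample variance, or a difference of sample extremes.

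With probability tending to one uniformly, every mark in $\mathcal C$ occurs at least $cn$ times. Given the marks, the delays of each mark are i.i.d. The centered transition counts are martingales with variance at most $n$. Chebyshev's inequality controls the first three kinds of estimator. When its mark occurs at least $cn$ times, a sample extreme misses its endpoint by more than $x/n$ with probability at most $e^{-cx}$.

Hence, for some $A$ and $n_0$ and all $n\ge n_0$, the error is at most $An^{-a_i}$ with probability at least $3/4$. If $y=|\Phi_i(\vartheta)-\Phi_i(\vartheta')|>0$, take $n=\max(n_0,\lceil(3A/y)^{1/a_i}\rceil)$. Then $\mathrm{TV}(Q_\vartheta^n,Q_{\vartheta'}^n)\ge\frac12$, so $\rho\ge cy^{1/(2a_i)}$.

Countably many such neighborhoods cover almost all parameters. Lemmas 4 and 5, with (9) and (2), finish the proof. □

For example, five fully connected marks, with self-transitions and uniform delays, cost $19\log N+O(1)$, although condition (1) fails. The same proof shows that the bound in Example 1 is attained at almost every $\vartheta$.

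### 6.3 Hidden queues

Consider a structural world with finite queue capacities, Poisson sources and exponential delays of constant rates, and no rescheduling. Suppose its policies read only the pending counts and gate states. Let $\sigma_n$ consist of $\kappa_n$, the pending counts and the gate states after event $n$. By memorylessness, this world is finite-state. Write $r_\vartheta(\sigma,\sigma')$ for its jump rates.

**Corollary 2 (Hidden queues).** *Suppose $\Theta_S$ is open and connected and the prior has a density on it. Suppose each jump rate is analytic in $\vartheta$ and is either positive or identically zero. For the steady law $Q_\vartheta$ of a class $\mathcal C$, let*

$$d_{\mathcal C}=\max_\vartheta\ \dim\operatorname{span}\{\nabla_\vartheta Q_\vartheta(E):E\text{ depends on finitely many }Y_i\}\le p(S).$$

*Then for almost every such world,*

$$C_N=\frac12\Big(\sum_{\mathcal C}w_{\mathcal C}d_{\mathcal C}\Big)\log N+O(1).$$

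*Proof.* Each $Q_\vartheta(E)$ is a finite sum over hidden paths. Each term integrates a product of rates and exponential survival factors over a fixed set of gaps, with an initial weight that is rational in the rates. These integrals extend holomorphically as long as the total rates have positive real part. Thus $Q_\vartheta(E)$ is analytic.

Choose $d=d_{\mathcal C}$ events whose gradients are independent at some point, and let $\Phi$ be their vector of probabilities. By analyticity, $\Phi$ is a submersion outside a closed null set. Near any other point, complete it to coordinates $(\Phi,\eta)$ on a box. By maximality of $d$, every $\nabla Q_\vartheta(E)$ lies in the span of the $\nabla\Phi_i$. Hence $Q_\vartheta$ does not depend on $\eta$.

If the chosen events involve $l$ coordinates, then $\rho\ge\|\Phi-\Phi'\|_\infty/\sqrt l$. Conversely, compare two parameters with the same $\eta$. The KL divergence between their hidden paths and raw gaps over $n$ steps is locally at most $cn\|\Phi-\Phi'\|^2$. Data processing and Pinsker's inequality give $\rho\le c\|\Phi-\Phi'\|$.

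This is (10) with all $a_i=\frac12$. If $d=0$, the steady law is constant and Proposition 2(iii) applies with $\psi=0$. Conclude as in Corollary 1. □

## 7 Interpretation, Scope and Limitations

**Remark 1 (What the results say).** In the worlds of Section 6, a smooth parameter costs $\frac12\log N$ and a support endpoint costs $\log N$. The time scale, the transient parameters and all directions invisible in the steady law together cost $O(1)$. Each recurrent class is paid for in proportion to the probability of reaching it. The EventFM paper (Remark 6) already drops directions that leave the law unchanged from its upper bound. Here the remaining cost is determined from both sides.

**Remark 2 (Marks and quantiles).** Proposition 3 of the EventFM paper uses condition (1) only through the finiteness of $D_N$ and a bound on $C_N$. Its guarantees for mark probabilities and quantiles therefore extend to every world covered by Theorem 2.

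**Remark 3 (Scope).**

(i) Theorems 1 and 2 hold at every world satisfying their hypotheses. Theorem 3 holds almost everywhere. It does not describe singular worlds of prior measure zero, and it does not identify the constant term.

(ii) The optimality in Theorem 1(d) is over all statistical families, not only those realized by EventSS.

(iii) We verify Assumption 2 for finite-state worlds. For worlds with periodic sources or continuous memory, Theorem 1 still applies, but we claim no exact coefficient.

(iv) Deterministic delays with a continuous prior can have infinite log-loss risk, and they lie outside the rate statements. All results concern the exact Bayes predictor, not the error of a trained network.

## 8 Conclusion

Logarithmic in-context risk does not require KL neighborhoods. Pairwise likelihood ratios yield an optimal upper bound for arbitrary processes. For worlds that settle into mixing regimes, the prior mass of balls in a single metric decides whether the risk is logarithmic, and under doubling it fixes the risk up to a bounded term. Computing this mass for queues with state-dependent gates remains open.
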